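# Potential Outcome Rankings Required to Explain an Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions among $K$ actions can be based on the probabilities of potential outcome ranking (PoR), a distribution over $K!$ rankings. An experiment, however, reveals only the marginal distribution of each potential outcome. In this paper, we ask how many different rankings an experiment can prove to be present in a population. We show that the answer is $K^2/2+O(K\log^2K)$, and exactly five for three actions. We then show that $\lceil K\ln(1/\varepsilon)\rceil$ rankings can always account for all but a fraction $\varepsilon$ of the population, and that this is asymptotically optimal. In contrast, the rank invariance assumption can produce any prescribed PoR from data that two rankings explain. Finally, we prove that deciding whether two rankings suffice is NP-complete.

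## Introduction

Choosing among actions $\{1,\dots,K\}$ is harder when individuals differ in which actions serve them well. Kawakami and Tian (2025) describe this heterogeneity by the ranking of an individual's potential outcomes (POs). For a permutation $\boldsymbol r=(r_1,\dots,r_K)$, their PoR metric is

$$S_{PoR}(\boldsymbol r)=\mathbb P(Y_{r_1}>Y_{r_2}>\dots>Y_{r_K}).$$

They identify PoR under rank invariance (Heckman, Smith, and Clements 1997), and bound it one ranking at a time without that assumption. In their three-arm application, all six rankings receive positive estimates. They read even the smallest estimate as evidence that patients with that ranking exist.

It is natural to ask how much of this variety could come from the data alone:

> **(Question 1).** *How many different rankings can an experiment prove to exist?*
>
> **(Question 2).** *How many rankings are needed to account for most of the population?*

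Bounds on individual PoR values do not settle these questions, because each ranking may be dispensable on its own while many are needed together.

Related work studies other features of a joint distribution with given marginals. Fan and Park (2010) bound the distribution of a treatment effect, and Lin, Sun, and Wang (2026) characterize the attainable laws of an order statistic. The closest work concerns minimum-entropy couplings (Kocaoglu et al. 2017; Compton et al. 2023). There, $K$ marginals with $M$ values each can be coupled using $K(M-1)+1$ outcome vectors, and almost all instances need that many. This count grows without bound in $M$, so it gives no bound for continuous outcomes. Farias, Jagabathula, and Shah (2020) fit sparse distributions on rankings, but their data already include the probability of each item occupying each position. To our knowledge, neither question has been studied.

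This paper makes three contributions. We answer Question 1 up to an additive $O(K\log^2K)$; this is the main result. We answer Question 2 with the optimal constant, and determine the largest entropy of PoR that data can force up to $o(1)$. Finally, we show that the number of rankings required by a given experiment is hard to compute.

## Illustrating Example

**Educational Scenario.** Six students can take class A, B, or C. Table 1 shows two populations of potential scores. Each class has the same score distribution in both, so assigning students to classes cannot tell the populations apart.

| Student | Population I: (A, B, C) | Ranking | Population II: (A, B, C) | Ranking |
|---|---|---|---|---|
| 1 | (42, 44, 40) | B > A > C | (64, 52, 40) | A > B > C |
| 2 | (54, 52, 50) | A > B > C | (70, 60, 50) | A > B > C |
| 3 | (64, 60, 62) | A > C > B | (82, 74, 62) | A > B > C |
| 4 | (70, 74, 72) | B > C > A | (90, 80, 72) | A > B > C |
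| 5 | (82, 80, 84) | C > A > B | (42, 44, 84) | C > B > A |
| 6 | (90, 92, 94) | C > B > A | (54, 92, 94) | C > B > A |

*Table 1: Two populations with the same marginal distributions.*

Population I is rank invariant and contains all six rankings. Population II contains two. One ranking is impossible, because class C has both the highest and the lowest score. The number of rankings that these marginals prove to exist is therefore two.

## Notations and Backgrounds

Let $K\ge2$. We consider the structural causal model $Y:=f_Y(X,U^Y)$, $X:=f_X(U^X)$, where $X$ takes each value in $\{1,\dots,K\}$ with positive probability. Write $\mu_k$ for the law of the PO $Y_k$, $F_k$ for its cumulative distribution function (CDF), and $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$. The random ranking $\boldsymbol R$ lists the actions from the largest PO to the smallest. We assume the following throughout.

**Assumption 1 (Continuity).** Each $F_k$ is continuous.

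**Assumption 2 (Exogeneity).** $Y_k$ is independent of $X$ for each $k$.

The data then identify $\boldsymbol\mu$. They place no other restriction on the joint law of the POs: any coupling of $\boldsymbol\mu$ arises by taking $U^Y=(Y_1,\dots,Y_K)$ independent of $X$. Rank invariance selects the coupling $Y_k=F_k^{-1}(U)$, with one uniform variable $U$.

**Remark (Discrete examples).** We describe some examples by finitely supported marginals with pairwise disjoint supports. Spreading each atom into a smooth bump on a small interval leaves the attainable PoR unchanged. These examples therefore also exist with differentiable CDFs, which Kawakami and Tian (2025) assume.

## Explaining an Experiment with Few Rankings

**Definition 1 (Explanation).** An *explanation* of $\boldsymbol\mu$ is a coupling of $\boldsymbol\mu$ under which ties have probability zero. It *uses* $\boldsymbol r$ if $S_{PoR}(\boldsymbol r)>0$.

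**Definition 2 (Required rankings).** For $0<\varepsilon<1$:

- $n(\boldsymbol\mu)$ is the least number of rankings used by an explanation.
- $n_\varepsilon(\boldsymbol\mu)$ is the least size of a set of rankings whose total PoR is at least $1-\varepsilon$ in some explanation.
- $h(\boldsymbol\mu)$ is the infimum, over explanations, of the entropy of $\boldsymbol R$ in nats.

We write $N(K)$, $N_\varepsilon(K)$, and $H(K)$ for their suprema over $\boldsymbol\mu$.

Thus $n(\boldsymbol\mu)$ is the sharp lower bound on the number of rankings in the population. $N(K)$ answers Question 1, and $N_\varepsilon(K)$ answers Question 2.

The contrast in Table 1 extends to any number of actions.

**Proposition 1 (Rankings created by rank invariance).** Let $p$ be any distribution on rankings, and let $0<\varepsilon<1$. There are marginals with smooth positive densities on $[0,1]$ such that:

1. Under rank invariance, $S_{PoR}=p$.
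2. For every ranking $\boldsymbol r$, some explanation gives probability $1-\varepsilon$ to $\boldsymbol r$ and $\varepsilon$ to its reverse.

## Bounding the Number of Rankings

**The whole population.** A short application of the Birkhoff–von Neumann theorem already replaces $K!$ by a quadratic.

**Theorem 1 (Explicit bound).** $N(K)\le (K-1)^2+1$.

This bound is asymptotically too large by a factor of two. Our main result shows that the correct count is essentially one ranking per pair of actions.

**Theorem 2 (Number of required rankings).** For every $K\ge2$,

$$\binom K2+1+\Big\lfloor \frac K3\Big\rfloor\;\le\; N(K)\;\le\;\binom K2+1+80K\ln(2K)\lceil\log_2K\rceil .$$

Theorems 1 and 2 give $N(2)=2$ and $N(3)=5$. In particular, the outcome distributions of a three-arm experiment can never prove that all six rankings occur.

The upper bound splits the actions into a lower and an upper half, and removes subpopulations until a threshold separates the halves. An outcome that crosses the threshold can take many positions among the other half, and each position costs a ranking. Treating both halves in this way pays for every opposite pair twice. We pay only once by letting the action that crosses less often do so in individuals for whom the other action has also crossed. The difficult case is when many actions cross with comparable probabilities.

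**Most of the population.** Far fewer rankings are needed if a small fraction of individuals may be left out.

**Theorem 3 (Coverage and entropy).** Let $0<\varepsilon<1$ and $L=\ln(1/\varepsilon)$. Then

$$KL\Big(1-2\sqrt{L/K}-1/K\Big)\le N_\varepsilon(K)\le\lceil KL\rceil ,$$

$$\ln K+1-O\Big(\sqrt{(\ln K)/K}\Big)\le H(K)\le \ln K+1 .$$

For each $\boldsymbol\mu$, a single explanation meets the entropy upper bound and the coverage upper bounds for all $\varepsilon$.

For example, since $e^{-3}<0.05$, every experiment is consistent with a population in which $3K$ rankings cover 95% of individuals.

**Overlapping outcomes.** The quadratic worst case requires exponentially poor overlap between the arms.

**Theorem 4 (Overlap).** Suppose that $\gamma\le F_k(g)\le1-\gamma$ for all $k$, for some point $g$ and some $\gamma>0$. Then

$$n(\boldsymbol\mu)\le\lceil K\ln(K^2/\gamma)\rceil+3K+1 .$$

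If $\ln K=o(\ln(1/\gamma))$ and $\ln(1/\gamma)=o(K)$, the largest $n(\boldsymbol\mu)$ under this condition is $(1+o(1))K\ln(1/\gamma)$.

**Remark (Covariates).** If the marginals are known within each of $M$ covariate strata, explaining the strata separately uses at most $MN(K)$ rankings. Proving that all $K!$ rankings occur therefore takes at least $K!/N(K)$ strata.

## Computing the Number of Rankings

One ranking suffices for marginals with disjoint finite supports exactly when they form a chain under first-order stochastic dominance. This is easy to check. The next case is already hard.

**Theorem 5 (Two rankings).** Given finitely supported rational marginals with pairwise disjoint supports, deciding whether $n(\boldsymbol\mu)\le2$ is NP-complete. This holds even if each marginal has at most four atoms.

Minimum-entropy coupling and shortest Birkhoff decomposition are also NP-hard (Kovačević, Stanojević, and Šenk 2015; Dufossé and Uçar 2016). In Theorem 5, the number of mixture components is fixed at two.

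## Conclusion

An experiment with $K$ actions can force about $K^2/2$ rankings and an entropy of about $\ln K+1$, and no more. Any further variety in a population PoR rests on assumptions or information beyond the marginals. We do not claim that the sparsest explanation is the true one.

The exact value of $N(K)$ remains open for $K\ge4$; our bounds give $8\le N(4)\le10$. It is also open whether $N(K)-\binom K2$ is $O(K)$.

## Appendix A: Proofs

### Proof of Proposition 1

Partition $[0,1]$ into intervals $J_{\boldsymbol s}$ of length $p(\boldsymbol s)$, one for each ranking with $p(\boldsymbol s)>0$. Let $\varphi_{\boldsymbol s}$ be smooth, positive in the interior of $J_{\boldsymbol s}$, and zero elsewhere. Write $\mathrm{pos}_{\boldsymbol s}(k)$ for the position of $k$ in $\boldsymbol s$, and put

$$F_k(y)=y+\eta\sum_{\boldsymbol s}\mathrm{pos}_{\boldsymbol s}(k)\,\varphi_{\boldsymbol s}(y).$$

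For small $\eta>0$, these are CDFs with positive densities, and they map each $J_{\boldsymbol s}$ onto itself. In its interior, $F_{s_1}<\dots<F_{s_K}$, so $F_{s_1}^{-1}>\dots>F_{s_K}^{-1}$. This proves the first claim.

Given $\boldsymbol r$, let $b_k(y)=\mathrm{pos}_{\boldsymbol r}(k)\,y(1-y)/(2K)$, and set

$$F_k^+=F_k+\varepsilon b_k,\qquad F_k^-=F_k-(1-\varepsilon)b_k .$$

Then $F_k=(1-\varepsilon)F_k^++\varepsilon F_k^-$. We have $|b_k'|\le1/2$, and $|F_j(y)-F_k(y)|\le C\eta\,y(1-y)$ for a constant $C$. Hence, for small $\eta$ and every $\boldsymbol r$, the $F_k^\pm$ are strictly increasing CDFs satisfying

$$F^+_{r_1}<\dots<F^+_{r_K},\qquad F^-_{r_1}>\dots>F^-_{r_K}\qquad\text{on }(0,1).$$

Mixing the rank invariant couplings of the two families proves the second claim. ∎

### Proof of Theorem 1

The function $\sum_kF_k$ rises continuously from $0$ to $K$. Cut the line into intervals $J_1<\dots<J_K$, on each of which it rises by one. The matrix $(\mu_k(J_j))_{k,j}$ is doubly stochastic.

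Every $K\times K$ doubly stochastic matrix is a convex combination of at most $(K-1)^2+1$ permutation matrices (Birkhoff 1946; Marcus and Ree 1959). Draw a permutation $\pi$ with these weights, and then draw each $Y_k$ from $\mu_k$ conditioned on $J_{\pi(k)}$. The marginals are correct, and $\pi$ determines the ranking. ∎

### Proof of the lower bound in Theorem 2

Give each action a *home* point, with homes increasing in the index. Take a finite list of extra atoms $e_1,e_2,\dots$, each belonging to one action. The atom $e_i$ has mass $2^{-i}$, and each action has its remaining mass at home. All locations are distinct.

Let $E_i$ be the event that $e_i$ occurs and no later extra atom occurs. Let $E_0$ be the event that no extra atom occurs. The list is finite, so $2^{-i}>\sum_{j>i}2^{-j}$. Thus every $E_i$ has positive probability in every explanation.

**Three actions.** Take homes $1,2,4$ and the following list.

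| $i$ | Atom $e_i$ | Possible rankings on $E_i$ |
|---|---|---|
| 0 | none | $(3,2,1)$ |
| 1 | $Y_1=3$ | $(3,1,2)$ |
| 2 | $Y_1=6$ | $(1,3,2)$ |
| 3 | $Y_2=5$ | $(2,3,1)$ or $(1,2,3)$ |
| 4 | $Y_2=7$ | $(2,3,1)$ or $(2,1,3)$ |
| 5 | $Y_3=0$ | $(1,2,3)$ or $(2,1,3)$ |

No ranking is common to the last three rows. So at least four rankings other than the home order are used.

**General $K$.** Split the actions into consecutive blocks: $\lfloor K/3\rfloor$ triples, followed by singletons. Give the blocks disjoint intervals in increasing order, each containing the homes of its block. Each triple receives a scaled copy of the example above within its interval. Call these extra atoms *internal*.

For every action $k$ and every $j$ in a later block, give $k$ an *external* atom just above the home of $j$. List the atoms block by block. Within a block, list the internal atoms first, and then the external atoms in increasing order of $k$.

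Suppose $e_i$ belongs to block $\beta$. On $E_i$, all later blocks are at home, and the ranking reveals three things.

- It reveals $\beta$, as the last block such that the actions in it and in later blocks are not in home order.
- It reveals whether $e_i$ is external, which holds exactly when an action of $\beta$ beats an action of a later block.
- If $e_i$ is external, it reveals $(k,j)$. Here $k$ is the largest index in $\beta$ that beats an action of a later block, and $j$ is the largest index that $k$ beats.

The external atoms thus force $\binom K2-3\lfloor K/3\rfloor$ distinct rankings. The internal atoms force four more per triple, and $E_0$ forces one more. ∎

### Tools for the upper bounds

The next lemma refines the moving-knife procedure of Dubins and Spanier (1961), which is the case $D=\emptyset$.

**Lemma 1 (Moving knife).** Let $m>0$, and consider at most $K$ finite atomless measures $\lambda_k$ on $\mathbb R$. Let $D$ be a union of $d$ disjoint open intervals, and suppose that at most $q$ of the measures give $D$ positive mass. Suppose that each $\lambda_k$ either

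1. has mass at least $Km$, or
2. is nonzero, is concentrated on $D$, and has mass at least $(q+d)m$.

Then there are pairwise disjoint intervals $I_k$ with $\lambda_k(I_k)=m$.

*Proof.* Work on the extended line, with $t_0=-\infty$. In round $i$, each unserved $k$ names the least $t$ with $\lambda_k((t_{i-1},t])=m$. Let $t_i$ be the smallest value named, and give $(t_{i-1},t_i]$ to an index that named it. This interval has mass at most $m$ for every index still unserved.

We must check that an unserved $k$ always has mass at least $m$ left. In case 1, it loses at most $(K-1)m$.

In case 2, it loses mass only to intervals that meet $D$. Such an interval either has $t_i\in D$, or contains the right endpoint of one of the $d$ intervals. If $t_i\in D$, minimality of $t_i$ shows that the recipient gives $D$ positive mass, so this happens at most $q-1$ times before $k$ is served. The other possibility happens at most $d$ times. Thus $k$ loses at most $(q+d-1)m$. ∎

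A *population* of mass $m$ is a $K$-tuple of atomless measures, each of mass $m$. We extend $n$ to populations by normalizing. A *piece* is a population whose independent coupling uses a single ranking. If $\boldsymbol\mu$ is the sum of $T$ pieces and a population $\boldsymbol\nu$, then mixing gives $n(\boldsymbol\mu)\le T+n(\boldsymbol\nu)$.

Lemma 1 with $D=\emptyset$ gives two operations.

**Peeling.** A population of mass $m$ contains a piece of mass $m/K$, supported on disjoint intervals. Removing $T$ such pieces in turn leaves mass $m(1-1/K)^T\le me^{-T/K}$.

**Insertion.** Let $\sigma$ be an atomless measure of mass $m$ on an open interval $C$. For each $j\ne k$, let $\lambda_j$ be atomless, have mass at least $Km$, and lie wholly on one side of $C$. Applying Lemma 1 to the $\lambda_j$ gives a piece whose $k$-th coordinate is $\sigma$ and whose other coordinates are parts of the $\lambda_j$.

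**Lemma 2 (Separation).** Let $a=\lfloor K/2\rfloor$ and $b=\lceil K/2\rceil$. One can remove at most $ab+80K\ln(2K)$ pieces from $\boldsymbol\mu$ so that, in the remainder, some $a$ actions lie wholly below a point $g$ and the other $b$ lie wholly above it.

*Proof.* Put $\delta=1/(4K^2)$ and $\Lambda=\ln(1/\delta)=2\ln(2K)$.

**Step 1: home stocks.** Set aside a piece of mass $1/K$ on disjoint intervals, and relabel the actions so that $I_1<\dots<I_K$. Call its $k$-th coordinate the *home stock* of $k$. A median $x_k\in I_k$ splits this stock into two *half-stocks* of mass $1/(2K)$.

Let $g$ separate $I_a$ from $I_{a+1}$. The two *halves* are $\{1,\dots,a\}$ and $\{a+1,\dots,K\}$. The *far side* of an action is the side of $g$ opposite to its home stock. Our task is to remove all mass on far sides.

Peel $\lceil K\Lambda\rceil$ pieces from the population outside the home stocks. Action $k$ now has mass $c_k\le\delta$ on its far side. Define its *level* $\ell(k)$ by

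$$\delta^{\ell(k)+1}<c_k\le\delta^{\ell(k)},$$

with $\ell(k)=\infty$ if $c_k=0$. The numbers $c_k$ and $\ell(k)$ are fixed from now on.

**Step 2: far stocks.** The points $x_j$ cut the far side of $k$ into at most $K$ open intervals. Within one of them, set aside mass $c_k/K$ as the *far stock* of $k$. Call the rest of its mass on the far side *loose*.

Every further piece has at least one *moving* action. In Step 3, a moving action contributes loose mass; in Step 4, it contributes its remaining far stock. The other actions draw on their stocks, subject to one rule:

> The far stock of $j$ is drawn on only in Step 3, and only when a moving action has at most $\delta c_j$ loose mass left.

We claim that whenever a piece of mass $m$ is built, each stock drawn on still holds at least $Km$.

All further pieces have total mass at most $\sum_kc_k\le K\delta$, and each has $m\le\delta$. So every half-stock retains at least

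$$1/(2K)-K\delta=K\delta\ge Km.$$

Loose masses only decrease. By the rule, the pieces drawing on the far stock of $j$ therefore have total mass at most $K\delta c_j$, and each has $m\le\delta c_j$. Throughout Step 3, this stock retains at least

$$c_j/K-K\delta c_j\ge K\delta c_j\ge Km.$$

This proves the claim.

**Step 3: removing the loose mass.** A *group* $\Gamma$ consists of all actions in one half that have a given finite level $\ell$. Treat the nonempty groups in any order. Relative to $\Gamma$, call an action $j$ of the opposite half

- *heavy* if $\ell(j)\le\ell-2$, so that $\delta c_j>\delta^\ell$;
- *comparable* if $\ell(j)\in\{\ell-1,\ell\}$, so that $\delta c_j>\delta^{\ell+2}$;
- *light* if $\ell(j)>\ell$.

Let $s$ be the number of comparable actions. The points $x_j$ of the light actions cut the far side of $\Gamma$ into open intervals, called *cells*. A cell is *bad* if it contains the point $x_j$ of a comparable action, and *good* otherwise. At most $s$ cells are bad.

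*(a) Good cells.* For each $k\in\Gamma$ and each good cell $C$, remove the loose mass of $k$ in $C$, if any, by one insertion.

Other actions in the half of $k$ use their home stocks, and heavy actions use their far stocks. These lie across $g$ from $C$. Every remaining action $j$ has $x_j\notin C$, and uses the half-stock facing away from $C$. The rule holds because loose masses in $\Gamma$ are at most $\delta^\ell$.

*(b) Shrinking the mass in bad cells.* The loose mass of $\Gamma$ now lies in the union $D$ of the bad cells. Put $p=|\Gamma|+4s$, and let $\theta$ be the largest current loose mass in $\Gamma$. While $\theta>\delta^{\ell+2}$, apply Lemma 1 with $m=\theta/(2p)$ to

- the loose mass of each $k\in\Gamma$ that has at least $\theta/2$ of it,
- the far stock of each heavy action, and
- the home stock of every other action,

and remove the resulting piece. The rule holds as in (a).

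We check the hypothesis of Lemma 1. Suppose the home stock of a light action $j$ gives positive mass to a cell. Then $x_j$ is an endpoint of that cell, since otherwise $I_j$ would contain the point $x_i$ of another light action. Hence at most $2s$ light actions give $D$ positive mass. The only other measures that can do so are the $s$ comparable home stocks and at most $|\Gamma|$ loose measures. So we may take $q=|\Gamma|+3s$ and $d\le s$. Each loose measure used has mass at least $\theta/2=pm\ge(q+d)m$, as required.

Each round multiplies $\theta$ by at most $1-1/(2p)$. The process therefore stops within $\lceil4p\Lambda\rceil$ rounds.

*(c) Bad cells.* Loose masses in $\Gamma$ are now at most $\delta^{\ell+2}$, so the rule also permits the far stocks of comparable actions. For each $k\in\Gamma$ and each bad cell, perform one insertion as in (a), with the comparable actions now using their far stocks. This removes the last loose mass of $\Gamma$.

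**Step 4: removing the far stocks.** Each remaining far stock lies in an open interval containing no $x_j$. Remove it by one insertion, with every other action using the half-stock facing away from that interval. No mass is now left on any far side.

**Counting.** In (a) and (c) together, each action needs at most one piece per cell. Its number of cells is one plus the number of actions that are light for it. For each of the $ab$ opposite pairs, at most one member is light for the other. So (a) and (c) use at most $K+ab$ pieces over all groups.

An action is comparable for at most two groups. Hence $\sum_\Gamma p\le K+8K$, and (b) uses at most $36K\Lambda+K$ pieces. Steps 1 and 4 use at most $K\Lambda+1+K$. The total is at most

$$ab+37K\Lambda+3K+1\le ab+40K\Lambda=ab+80K\ln(2K).\qquad∎$$

### Proof of the upper bound in Theorem 2

Set $N(1)=1$. Apply Lemma 2 and normalize the remainder. Explain its two halves with at most $N(a)$ and $N(b)$ rankings.

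Represent each explanation by a partition of $[0,1]$ into intervals, one per ranking, with lengths equal to their probabilities. The common refinement has at most $N(a)+N(b)-1$ intervals. On each of them, draw the two halves from their laws conditional on the corresponding rankings. The halves are separated by $g$, so each interval gives one full ranking. Thus

$$N(K)\le N(a)+N(b)-1+ab+80K\ln(2K).$$

We have $\binom a2+\binom b2+ab=\binom K2$ and $\lceil\log_2b\rceil=\lceil\log_2K\rceil-1$. The bound follows by induction. ∎

### Proof of Theorem 3

**Upper bounds.** Peel indefinitely, in the spirit of the greedy coupling of Kocaoglu et al. (2017). This writes $\boldsymbol\mu$ as a sum of pieces with masses $K^{-1}(1-1/K)^{t-1}$, for $t\ge1$. The first $\lceil KL\rceil$ pieces have total mass at least $1-\varepsilon$. The ranking is a function of $t$, so its entropy is at most

$$\ln K+(K-1)\ln\frac K{K-1}\le\ln K+1 .$$

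**Lower bounds.** We adapt the profile method of Compton et al. (2023). An additive gap of one nat also appears for minimum-entropy couplings in Compton (2022).

Fix an integer $1\le f<K$, and put $m=K-f$ and $q=\varepsilon^{1/f}$. Let $m$ actions be deterministic, cutting the line into gaps $0,1,\dots,m$. Index the other actions by $i=0,\dots,f-1$. Action $i$ has mass $q^i/m$ in each of the gaps $1,\dots,m$, and its remaining mass in gap $0$.

In any explanation, let $Z=m\,S_{PoR}(\boldsymbol R)$. The ranking reveals the gap of action $i$, so $Z\le q^i$ whenever that action is outside gap $0$. Therefore

$$\mathbb P(Z\le q^i)\ge q^i,\qquad i=0,\dots,f-1 .$$

Let $z$ be the quantile function of $Z$. It follows that $z\le1$, and that $z(v)\le v/q$ for $\varepsilon<v\le1$.

Let $\mathcal T$ be a set of rankings with total PoR at least $1-\varepsilon$. The integral of $1/Z$ over an event of given probability is smallest when the event carries the largest values of $Z$. Hence

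$$|\mathcal T|\ge m\,\mathbb E\Big[\frac{\mathbb I(\boldsymbol R\in\mathcal T)}{Z}\Big]\ge m\int_\varepsilon^1\frac{dv}{z(v)}\ge mqL .$$

Take $f=\lceil\sqrt{KL}\rceil$, which is less than $K$ whenever the claimed bound is positive. Then $m\ge K(1-\sqrt{L/K}-1/K)$ and $q\ge1-\sqrt{L/K}$. This gives the bound on $N_\varepsilon(K)$.

The entropy of $\boldsymbol R$ equals $\ln m+\mathbb E\ln(1/Z)$, which is at least

$$\ln m+\int_\varepsilon^1\ln\frac qv\,dv\ \ge\ \ln m+\ln q+1-\varepsilon-\varepsilon L .$$

Taking $\varepsilon=1/K$ gives the bound on $H(K)$. ∎

### Proof of Theorem 4

By Lemma 1, set aside a piece $\boldsymbol\alpha$ below $g$ and a piece $\boldsymbol\beta$ above $g$. Each has mass $\gamma/K$ and is supported on disjoint intervals. Peel $\lceil K\ln(K^2/\gamma)\rceil$ pieces from the rest, leaving a population $\boldsymbol\nu$ of mass at most $\gamma/K^2$.

For each $k$, complete the part of $\nu_k$ below $g$ to a piece using multiples of $\beta_j$, $j\ne k$. Complete the part above $g$ using multiples of $\alpha_j$. These at most $2K$ pieces use mass at most $\gamma/K$ from each $\alpha_j$ and each $\beta_j$.

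What remains of action $k$ is a mixture of $\alpha_k$ and $\beta_k$. Choose the mixture components of all actions by comparing one uniform variable with $K$ thresholds. This uses at most $K+1$ rankings and proves the upper bound.

For the lower bound, take the marginals $\boldsymbol\mu$ from the proof of Theorem 3 with $\varepsilon=2K\gamma$. Scale each by $1-2\gamma$, and add two atoms of mass $\gamma$, one far to the left and one far to the right. The overlap condition now holds.

In any explanation, the individuals with none of the new atoms have mass at least $1-2K\gamma$. Their marginals are at most the $\mu_k$, so their joint law can be completed to an explanation of $\boldsymbol\mu$. The number of rankings used is therefore at least $n_{2K\gamma}(\boldsymbol\mu)\ge(1-o(1))K\ln(1/\gamma)$. ∎

### Proof of Theorem 5

**Membership in NP.** Guess the two rankings. We must split $\boldsymbol\mu$ into two tuples, each having equal coordinate masses and each ordered by stochastic dominance according to its ranking. This is a linear feasibility problem of polynomial size.

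**Construction.** We reduce from Not-All-Equal 3-SAT, which asks for an assignment giving every clause both a true and a false literal. It is NP-complete (Schaefer 1978).

Take disjoint intervals, called *rooms*, one for each variable and each clause. Place a deterministic action between consecutive rooms, so that a ranking reveals the room of every other action.

For a clause $(\ell_1,\ell_2,\ell_3)$, create an action $z$ and three *marker* actions $u,v,w$, labelled $\ell_1,\ell_2,\neg\ell_3$. The clause room contains the following atoms, from left to right.

| Action | $z$ | $u$ | $w$ | $z$ | $w$ | $z$ | $v$ | $z$ |
|---|---|---|---|---|---|---|---|---|
| Mass | 1/4 | 1/2 | 1/4 | 1/4 | 1/4 | 1/4 | 1/2 | 1/4 |

For a variable $x$, create a *hub* action with three atoms of mass $1/3$ in the room of $x$. Each marker labelled $x$ has one more atom, of mass $1/2$, between the first two hub atoms. Each marker labelled $\neg x$ has such an atom between the last two.

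**From two rankings to an assignment.** Each marker lies in each of its two rooms with probability $1/2$. An explanation with at most two rankings therefore has two classes of individuals, I and II, each with mass $1/2$ and a single ranking. Each marker is in its variable room in one class and in its clause room in the other. Call it *true* if it is in its variable room in class I.

Suppose a marker labelled $x$ is in the room of $x$ in some class. The hub must lie above it throughout that class, because $1/3<1/2$. So that class does not use the lowest hub atom. Some class must use this atom, and hence all markers labelled $x$ have the same truth value. By symmetry, so do all markers labelled $\neg x$. The two kinds cannot be in the room in the same class, since this would confine the hub to its middle atom. The truth values therefore come from an assignment.

Suppose $u$ and $v$ are in their clause room in the same class. They divide the mass of $z$ into parts $1/4,1/2,1/4$, so this class must take both middle atoms of $z$ entirely. The other class takes both outer atoms. Then $w$ cannot be in the clause room in that other class, since $z$ would fall on both sides of it. Thus $\ell_1=\ell_2$ implies $\neg\ell_3=\ell_1$, and the clause is satisfied.

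**From an assignment to two rankings.** Place the markers in the classes according to their truth values.

In the room of $x$, give the top hub atom and half of the middle one to class I if $x$ is true, and to class II otherwise. The other class takes the rest. The order in this room is then fixed in each class.

In a clause room, there are two cases.

- If $u$ and $v$ share a class, then $w$ is in it too. Pair the two atoms of $w$, in order, with the two middle atoms of $z$. This gives $u<w<z<v$, and $z$ is alone in the room in the other class.
- Otherwise, give the two upper atoms of $z$ to the class of $u$, and the two lower atoms to the class of $v$. If $w$ is in the class of $u$, then $u<w<z$. If it is in the class of $v$, pairing the atoms in order gives $z<w<v$. The class without $w$ has $u<z$ or $z<v$ throughout.

Each class now has a single ranking. ∎
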